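# The Cost of Exact Data Shapley for Nearest Neighbors with Real Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data Shapley values of weighted $K$-nearest-neighbor (KNN) regression under the squared loss take near-linear time if the weights lie on a grid or if a small error is allowed. We ask whether an algorithm can do without both concessions, and find that the normalization term then becomes an obstacle. For $N$ points with arbitrary real weights, we compute all values exactly in $\tilde O(N^{\lceil K/2\rceil})$ arithmetic operations, for every piecewise polynomial loss. The previous bound was $O(N^K)$. We then prove three lower bounds. First, merely deciding which of two points is worth more cannot be done in time polynomial in $N$ and $K$, unless the permanent has polynomial border complexity. This holds even when the weights are nearly uniform and special functions such as $\exp$, $\log$ and $\Gamma$ cost one operation. Second, with arithmetic and square roots, the same decision takes $\Omega(NK\log(2N/K))$ operations for $K\ge3$, unconditionally. Third, for even $K$, an algorithm with intermediate results of polynomial size cannot lower our exponent without beating meet-in-the-middle for random $K$-SUM. The proofs run a given algorithm on negative weights, which it was never required to handle.

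## 1 Introduction

Data Shapley scores a training point by its average marginal contribution to a model (Ghorbani and Zou, 2019). The scores are often used through their order, for instance to select the most valuable points.

**KNN-Shapley.** For unweighted KNN, Jia et al. (2019) obtain all $N$ values exactly in linear time after sorting. Their algorithm is a short formula, and its operation count does not depend on the numbers in the input.

**Weighted KNN.** A weighted model divides by the total weight of the neighbors, the *normalization term*. Here Jia et al. enumerate the sets of neighbors in $O(N^K)$ time. Wang et al. (2024) name this term and continuous weights as the two difficulties, and remove both by passing to hard labels and a grid of weights. Lyu and Peng (2026) show that the normalization term can be kept. For the squared loss and for soft labels, they compute exact values on a grid of $W$ levels in $O(WK^2N)$ time. For real weights they reach error $\varepsilon$ in time polylogarithmic in $1/\varepsilon$.

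**This paper.** Is there an efficient algorithm that needs neither a grid nor a tolerance? Is there at least one that tells which of two points is worth more?

Known lower bounds leave both questions open. Lyu and Peng prove that an exact value can have exponentially many bits. As they note, this does not restrict the number of arithmetic operations, which is how all the running times above are measured. Nor does it restrict a comparison, whose answer is one bit. The usual route to hardness is also closed. It reads a hard count from polynomially many digits of a value, and for the squared loss their approximation delivers those digits in polynomial time.

We answer both questions negatively, under a standard conjecture of algebraic complexity. As a function of the weights, a Shapley value has a pole wherever a normalization term vanishes. No legal input lies on a pole, but an exact algorithm can be continued analytically to the poles, and there it solves hard problems. Table 1 lists the results.

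**Table 1.** Arithmetic operations for one query, after sorting. The first three rows are earlier work. $L$ is polylogarithmic in $1/\varepsilon$ and the range of the weights.

| Weights and task | Operations | Source |
|---|---|---|
| $W$ levels, exact | $O(WK^2N)$ | Lyu and Peng |
| Real, within $\varepsilon$ | $O(NKL)$ | Lyu and Peng |
| Real, exact | $O(N^K)$ | Jia et al. |
| Real, exact | $\tilde O(\min\{N^{\lceil K/2\rceil},2^{N/2}\})$ | Theorem 1 |
| Real, one comparison | superpolynomial, if the permanent is hard | Theorem 2 |
| Real, one comparison, $K\ge3$ | $\Omega(NK\log(2N/K))$ | Theorem 3 |
| Real, exact, even $K$, polynomial height | $N^{K/2-o(1)}$, if random $K$-SUM is hard | Theorem 4 |

**Half the exponent (Section 4).** The utilities of the sets of neighbors can be arranged in matrices of Cauchy type, whose row and column sums are cheap. To our knowledge, this gives the first improvement on $O(N^K)$ for exact values with real weights.

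**Limits for real weights (Section 5).** An algorithm that compares two values yields circuits that approximate the permanent. The same continuation argument gives an unconditional bound, which is quadratic for kernel regression ($K=N$). A reduction modulo a prime matches the exponent of our algorithm for even $K$.

## 2 Preliminaries

**Data Shapley.** The training set $D=\{z_1,\dots,z_N\}$ is listed from the point nearest to the query to the farthest, and $K\le N$. For a utility $v$, the value of $z_i$ is
$$\phi_i=\sum_{S\subseteq D\setminus\{z_i\}}c_N(|S|)\,[v(S\cup\{z_i\})-v(S)],\qquad c_N(s)=\frac{s!\,(N-1-s)!}{N!}.$$

**Weighted KNN regression.** Point $z_j$ has a weight $w_j>0$ and a target $y_j$. We shift the targets so that the query has target $0$. Put $A(C)=\sum_{z_j\in C}w_j$ and $R(C)=\sum_{z_j\in C}w_jy_j$. If $C$ consists of the $\min(K,|S|)$ nearest points of a nonempty set $S$, then
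$$v(S)=-\ell\bigl(R(C)/A(C)\bigr).$$
The utility $v(\emptyset)$ is a given number.

Our algorithm allows any fixed piecewise polynomial loss $\ell$, continuous or not. With targets in $\{0,1\}$, this includes the soft-label utility $R/A$ and hard labels with two classes. Our lower bounds concern $\ell(x)=|x|^d$, with $d=2$ (the squared loss) or $d=1$ (the absolute loss).

**Algorithms.** For given $N$ and $K$, an algorithm is a finite computation tree on real inputs, with arbitrary real constants. A *step* is an addition, subtraction or multiplication, a three-way test of a sign, or the evaluation of a gate. There is no rounding operation. A *program* is an algorithm without tests.

A *gate* is a real analytic function on an open set $I\subseteq\mathbb R$ with the following property: for some closed discrete set $\Sigma\subset\mathbb C$ disjoint from $I$, it can be continued analytically along every path in $\mathbb C\setminus\Sigma$ that starts in $I$. Examples are $1/x$, $\sqrt x$, $\exp$, $\log$, $\sin$, the error function, $\Gamma$ and the digamma function. An algorithm is *algebraic* if its only gates are $1/x$ and $\sqrt x$. The notation $\tilde O(M)$ hides a power of $\log M$.

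**The permanent.** The *border complexity* $\underline L(g)$ of a polynomial $g$ is the least $s$ such that $g$ is a coefficientwise limit of polynomials computed with $s$ additions, subtractions and multiplications from the variables and complex constants. The permanent $\mathrm{per}_n$ of an $n\times n$ matrix of variables is conjectured to have superpolynomial border complexity. This is the conjecture $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$ (Bürgisser, 2004; Bürgisser et al., 2011), a strengthening of the hypothesis of Valiant (1979).

## 3 The Normalization Term Is an Obstacle for Real Weights

Real weights alone are harmless. Without normalization, the prediction $\sum w_jy_j$ is that of the unweighted regression of Jia et al. with targets $Kw_jy_j$. Normalization alone is harmless too, by the grid algorithm of Lyu and Peng. What goes wrong when both are present?

**Poles at the subset sums.** Take soft labels and $N=K=3$, and let only $z_3$ have the class of the query. Then
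$$\phi_3=\frac13+\frac16\,\frac{w_3}{w_3+w_1}+\frac16\,\frac{w_3}{w_3+w_2}+\frac13\,\frac{w_3}{w_3+w_1+w_2}.$$
As a function of $w_3$, this has a pole at minus each nonempty subset sum of the other weights. On a grid there are few distinct poles. For real weights there is one for every possible set of further neighbors.

**Exactness reaches the poles.** An approximation can be accurate on positive weights and useless elsewhere. An exact formula that holds on an open set of weights, however, holds wherever it can be continued. If we choose the other weights to encode an instance of Subset Sum, the leading term at one pole is a sum over the solutions.

**The same structure helps.** Split a set of neighbors into halves $X$ and $Y$. The reciprocal of its normalization term is $1/(A(X)+A(Y))$, an entry of a Cauchy matrix. Such a matrix can be applied to a vector without forming its entries.

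## 4 Exact Values with Half the Exponent

### 4.1 The Values as Sums over Sets of Neighbors

Let $1\le|C|\le K$. Let $e(C)$ be the index of the farthest point of $C$ if $|C|=K$, and $N$ otherwise. With the convention $c_e(e)=0$, put
$$\beta(C)=c_{e(C)}(|C|),\qquad \alpha(C)=c_{e(C)}(|C|-1)+\beta(C).$$
The following formula regroups Proposition 1 of Lyu and Peng.

**Lemma 1.** *For every $i$,*
$$\phi_i=-\frac{v(\emptyset)}N+\sum_{C\ni z_i}\alpha(C)\,v(C)-\sum_{C:\,e(C)\ge i}\beta(C)\,v(C).\tag{1}$$

### 4.2 Summing over Pairs of Halves

Let $\mathcal X$ and $\mathcal Y$ be families of sets of training points, with $Y\ne\emptyset$ and $|X|+|Y|\le K$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$. Define $V[X,Y]=v(X\cup Y)$ if every point of $X$ is nearer than every point of $Y$, and $V[X,Y]=0$ otherwise.

**Lemma 2.** *Suppose that each family has at most $M$ sets, given with their totals $A$ and $R$ and their extreme indices. Then the product of $V$ or $V^{\mathsf T}$ with a vector takes $\tilde O(M)$ steps.*

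The coefficients in (1) depend only on the size of $C$ and on its farther half. Both sums therefore follow from a few such products.

**Theorem 1.** *For positive real weights, real targets and a piecewise polynomial loss, all $N$ values are computed exactly in $\tilde O(\min\{N^{\lceil K/2\rceil},\,2^{N/2}\})$ steps, using only the four arithmetic operations and tests.*

In words, the cost is near-linear for $K=2$, near-quadratic for $K\le4$ and near-cubic for $K\le6$. This is an operation count in exact arithmetic, and we make no claim about floating-point stability.

## 5 Limits for Real Weights

Let $K\ge2$, $N\ge3$ and $\ell(x)=|x|^d$ with $d\in\{1,2\}$. We consider two tasks:

- *Comparison:* decide whether $\phi_N>\phi_{N-1}$, for targets in $[0,1]$.
- *Evaluation:* compute all values, for targets in $\{0,1\}$ and $v(\emptyset)=0$.

An algorithm need only be correct when the weight vector $w$ lies in some nonempty open subset $U$ of $\{w_1>\dots>w_N>0\}$. For example, all weights may be within one percent of each other.

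Up to sign, evaluation with $d=1$ is the soft-label problem. Since all predictions lie in $[0,1]$, the kink of the absolute loss plays no role. After rescaling, the bounds also cover the Huber and pinball losses.

### 5.1 A Comparison as a Threshold

Put $m=N-2$ and $c(s)=c_{N-1}(s)$. In the sums below, $S$ ranges over the subsets of $\{z_1,\dots,z_m\}$ with at most $K-1$ points. Define
$$P(x)=\sum_Sc(|S|)\Bigl(\frac{x}{x+A(S)}\Bigr)^d,\qquad F(w)=\frac{P(w_N)}{P(w_{N-1})}.\tag{2}$$
The term of the empty set is the constant $c(0)$. On $U$ we have $0<F<1$.

**Lemma 3.** *An algorithm with $T$ steps for either task yields an algorithm with $O(T)$ steps that decides whether $u>F(w)$, for $w\in U$ and $0<u<1$. If the first algorithm is algebraic, so is the second.*

### 5.2 Leaving the Positive Weights

Let $\Omega\subset\mathbb C^N$ be the set on which $w_{N-1}+A(S)$ and $w_N+A(S)$, for all nonempty $S$, and $P(w_{N-1})$ are nonzero. It is connected, and $F$ is holomorphic on it.

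An algorithm that decides $u>F(w)$ need not compute $F$. It must, however, test some function that vanishes when $u=F(w)$. The next proposition carries that function throughout $\Omega$.

**Proposition 1.** *Suppose that an algorithm with $T$ steps decides $u>F(w)$ on $U\times(0,1)$. Then there are a program made of at most $T$ of its steps, an integer $\mu\ge1$ and a dense open set $\Omega'\subseteq\Omega$ with the following property. For each $w^*\in\Omega'$, the program, with suitable branches of its gates, computes a holomorphic function $G(w,u)$ near $(w^*,F(w^*))$. Moreover, there is a holomorphic function $f(w,\theta)$ near $(w^*,0)$ with*
$$f(w,0)=F(w),\qquad G(w,f(w,\theta))=\theta^\mu,\qquad \partial_uG(w,f(w,\theta))\ne0\ \text{ for }\theta\ne0.\tag{3}$$

In words, on a dense set of complex weights, the graph of $F$ is a limit of regular level sets of a function that takes only $T$ steps.

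### 5.3 Comparing Two Values Computes the Permanent

Newton iteration on these level sets gives the Taylor polynomials of $F$. Near a suitable pole, they contain the permanent.

**Theorem 2.** *Suppose that algorithms with arbitrary gates solve comparison or evaluation in $T(N,K)$ steps.*

1. *For $n\ge2$, $N=n^2+2$ and $n<K\le N$,*
$$\underline L(\mathrm{per}_n)=O\bigl(n^8\,(T(N,K)+N)\bigr).$$
*Hence $T$ is not polynomial in $N$ and $K$, unless $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$.*
2. *If $\underline L(\mathrm{per}_n)=2^{\Omega(n)}$, then $T(N,K)=N^{\Omega(K/\log K)}$ for every large fixed $K$.*
3. *If some $n\times n$ matrices with at most three variables per row and zeros elsewhere have permanents of border complexity $2^{\Omega(n)}$, then $T(N,K)=N^{\Omega(K)}$ for every large fixed $K$, and $T(N,N)=2^{\Omega(N)}$.*

Under the conjecture, weighted KNN-Shapley thus has no short closed form, even in terms of special functions. For the squared loss, the approximation of Lyu and Peng orders two distinct values in time polylogarithmic in the inverse of their gap. The theorem shows that the dependence on the gap cannot be removed.

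### 5.4 An Unconditional Bound

The poles cut real space into many cells, and each cell holds a critical point of a function derived from $F$. By Bézout's inequality, a short program cannot produce that many.

**Theorem 3.** *For $3\le K\le N$, every algebraic algorithm for comparison or evaluation takes $\Omega(NK\log(2N/K))$ steps as $N\to\infty$, although the points are given in sorted order.*

In words, the linear time of the unweighted and grid algorithms is impossible for real weights already at $K=3$. For $K=N$, a single comparison costs $\Omega(N^2)$ steps.

### 5.5 The Exponent for Even $K$

Fix $K$, and consider algorithms whose constants are rational and whose only gate is $1/x$. For fixed targets in $\{0,1\}$, each result along a path is a rational function of the weights. The algorithm has *polynomial height* if each result and each constant is a quotient of integer polynomials whose degrees and coefficient lengths are $N^{O(1)}$. Enumeration and the algorithm of Theorem 1 both have this property (Appendix B).

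In *random $k$-SUM*, we are given $k$ lists of $n$ residues modulo $p$. We must distinguish uniformly random lists from lists in which some choice of one entry per list sums to zero (see Agrawal et al., 2024).

**Theorem 4.** *Fix $2\le k\le K$. Suppose that an algorithm of polynomial height solves evaluation in $O(N^\gamma)$ steps. Then for every large constant $\kappa$ and all large $n$ there are a prime $p\in[n^\kappa,2n^\kappa]$ and a Boolean circuit of size $\tilde O(n^\gamma)$ for random $k$-SUM modulo $p$. The circuit accepts every input that has a solution, and accepts a uniformly random input with probability at most $1/n$.*

For even $k$, we know of no circuits of size $n^{k/2-\delta}$, with $\delta>0$, for this problem. Unless they exist, the exponent in Theorem 1 is optimal among algorithms of polynomial height when $K$ is even, and within one of optimal when $K$ is odd.

## 6 Conclusion

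Under the conjecture on the permanent, an efficient algorithm for weighted KNN-Shapley must restrict the weights or allow an error, even if it only has to order two points. With neither concession, $\tilde O(N^{\lceil K/2\rceil})$ operations suffice.

We leave two questions open. One is the exponent for odd $K$, where meet-in-the-middle has recently been beaten for $K$-SUM (Alman and Vassilevska Williams, 2026; Chan et al., 2026). The other is the complexity of a comparison under the squared loss on a Turing machine, with weights written in binary. Our lower bounds do not cover that model.

## References

- S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri and P. N. Vasudevan (2024). $k$-SUM in the sparse regime. *CRYPTO*.
- J. Alman and V. Vassilevska Williams (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
- W. Baur and V. Strassen (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.
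- M. Ben-Or (1983). Lower bounds for algebraic computation trees. *STOC*.
- J. L. Bentley (1980). Multidimensional divide-and-conquer. *Comm. ACM* 23.
- P. Bürgisser (2004). The complexity of factors of multivariate polynomials. *Found. Comput. Math.* 4.
- P. Bürgisser, M. Clausen and M. A. Shokrollahi (1997). *Algebraic Complexity Theory*. Springer.
- P. Bürgisser, J. M. Landsberg, L. Manivel and J. Weyman (2011). An overview of mathematical issues arising in the geometric complexity theory approach to VP ≠ VNP. *SIAM J. Comput.* 40.
- P. Bürgisser and T. Lickteig (1992). Test complexity of generic polynomials. *J. Complexity* 8.
- S. Cabello and T. M. Chan (2019). Computing Shapley values in the plane. *SoCG*.
- T. M. Chan, R. Itakura, Z. Ma and Y. Yu (2026). 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012.
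- J. von zur Gathen and J. Gerhard (2013). *Modern Computer Algebra*, 3rd ed. Cambridge University Press.
- A. Gerasoulis (1988). A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Math. Comp.* 50.
- A. Ghorbani and J. Zou (2019). Data Shapley: equitable valuation of data for machine learning. *ICML*.
- E. Horowitz and S. Sahni (1974). Computing partitions with applications to the knapsack problem. *J. ACM* 21.
- R. Jia et al. (2019). Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB* 12.
- Z. Lyu and L. Peng (2026). Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956.
- G. Moroz and B. Aronov (2012). Computing the distance between piecewise-linear bivariate functions. *SODA*.
- S. Muroga (1971). *Threshold Logic and Its Applications*. Wiley.
- L. G. Valiant (1979). Completeness classes in algebra. *STOC*.
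- A. Varchenko (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* 97.
- J. T. Wang, P. Mittal and R. Jia (2024). Efficient Data Shapley for weighted nearest neighbor algorithms. *AISTATS*.

## Appendix A. Related Work

**Hardness for weighted KNN.** The closest work is that of Lyu and Peng. Besides their bound on the length of a value, they prove #P-hardness for the absolute loss and for hard labels. Those reductions use a kink or a jump of the loss, whereas the utilities in our reductions are analytic. Our instances extend the one in their Theorem 3, in which a single point has a nonzero target.

**Fast summation.** Splitting subsets into halves goes back to Horowitz and Sahni (1974). Lemma 2 combines fast Cauchy products (Gerasoulis, 1988) with divide-and-conquer on inequalities (Bentley, 1980), much as Moroz and Aronov (2012) do for a geometric integral. Cabello and Chan (2019) use multipoint evaluation for the Shapley values of planar games.

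**From decision to computation.** Bürgisser (2004), who also credits unpublished work of Lickteig, bounds the border complexity of a low-degree polynomial by the cost of testing its graph. We borrow his device of perturbing a test of high multiplicity before applying Newton iteration. His theorem does not apply directly, since $F$ can have exponential degree and our gates may be transcendental. What we add is the continuation of the test to negative weights and the degeneration of $F$ to the permanent.

**Degree bounds.** Theorem 3 follows the degree method of Strassen and of Baur and Strassen (1983), which Ben-Or (1983) and Bürgisser and Lickteig (1992) adapted to decision problems. Varchenko (1995) counts critical points by the cells of an arrangement. Our count of cells is the classical one for threshold functions (Muroga, 1971).

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1

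A set $S$ has the set of neighbors $C$ exactly when $S\cap\{z_1,\dots,z_{e(C)}\}=C$. So $v$ is $v(\emptyset)\mathbf 1[S=\emptyset]$ plus the sum over $C$ of $v(C)$ times the indicator of this event. The game $\mathbf 1[S=\emptyset]$ gives every point the value $-1/N$.

In the indicator game of $C$, the points beyond $z_{e(C)}$ are null players. They have value zero, and deleting them leaves the other values unchanged. Among the remaining points, a member $z_i$ of $C$ has one nonzero marginal contribution, namely $+1$ at $C\setminus\{z_i\}$. A nonmember also has one, namely $-1$ at $C$. Their values are therefore $\alpha(C)-\beta(C)$ and $-\beta(C)$. Since $z_i\in C$ implies $e(C)\ge i$, linearity gives (1). ∎

### B.2 Proof of Lemma 2

The loss is a fixed linear combination of functions $x^j$, $x^j\mathbf 1[x>\tau]$ and $\mathbf 1[x\ge\tau]$, so we treat one of them. For $x=R(X\cup Y)/A(X\cup Y)$ with $X$ and $Y$ disjoint, the condition $x>\tau$ reads
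$$\tau A(X)-R(X)<R(Y)-\tau A(Y).$$
It compares a key of $X$ with a key of $Y$. So do the condition $x\ge\tau$ and the condition that $X$ is nearer than $Y$.

Expand $(R(X)+R(Y))^j$ by the binomial theorem. Up to scaling rows and columns, it remains to multiply by the matrix $(A(X)+A(Y))^{-j}$, restricted by at most two inequalities between keys.

*No inequality.* Given a vector $(\xi_Y)$, add the fractions $\xi_Y/(t+A(Y))^j$ along a balanced binary tree. Evaluate the resulting numerator and denominator at all $t=A(X)$, and divide. The denominator is positive at these points. Fast polynomial multiplication and multipoint evaluation do this in $\tilde O(M)$ steps (von zur Gathen and Gerhard, 2013, Chapters 8–10). The transpose is treated in the same way.

*Imposing an inequality.* Sort the rows and columns together by their keys. Break ties so that the inequality holds exactly when the row precedes the column. The rows in the first half of the list and the columns in the second half form a block on which it holds throughout. Recursing on both halves partitions the admissible pairs into blocks of total side length $O(M\log M)$.

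Repeating this inside each block for the second inequality gives unrestricted blocks of total side length $O(M\log^2M)$. The first case applies to each of them. ∎

### B.3 Proof of Theorem 1

For each $s\le K$, let $\mathcal X$ hold all sets of $\lfloor s/2\rfloor$ points and $\mathcal Y$ all sets of $\lceil s/2\rceil$ points. Every $s$-set is $X\cup Y$ for exactly one pair with $X$ nearer than $Y$. For fixed $s$, the numbers $e$, $\alpha$ and $\beta$ depend on $Y$ alone. Two applications of Lemma 2 give
$$\sigma(Y)=\sum_XV[X,Y],\qquad \rho(X)=\sum_Y\alpha(Y)V[X,Y],$$
where we omit any $Y$ that belongs to no such pair.

The $s$-sets contribute $\sum_{X\ni z_i}\rho(X)+\sum_{Y\ni z_i}\alpha(Y)\sigma(Y)$ to the first sum of (1). They contribute $\sum_{Y:e(Y)\ge i}\beta(Y)\sigma(Y)$ to the second. These are obtained for all $i$ with $O(K)$ steps per set and one suffix sum. Each family has at most $N^{\lceil K/2\rceil}$ sets, and factors polynomial in $K$ are absorbed by $\tilde O$. This proves the first bound.

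For the second, take $X$ among the nearest $\lfloor N/2\rfloor$ points and $Y\ne\emptyset$ among the others. Use one matrix for each pair of sizes, and enumerate separately the sets that lie entirely in the nearer half. There are $O(N^2)$ matrices, each of side at most $2^{\lceil N/2\rceil}$. ∎

**Height.** Consider the evaluation task with $K$ fixed, and let $M=N^{\lceil K/2\rceil}$. The polynomials in $t$ formed by the algorithm are numerators and denominators of partial sums, products of linear factors, quotients and remainders by monic products, and truncated inverses of their reversals. Their coefficients are polynomials in the weights with degree and coefficient length $M^{O(1)}$. Inside a fast multiplication, all results are linear or bilinear forms in these, with short rational coefficients. The final stage adds $\tilde O(M)$ quotients. The algorithm therefore has polynomial height.

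## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 3

Give $z_{N-1}$ the target $t\in[0,1]$, give $z_N$ the target $1$, and give all other points the target $0$. Since $c_N(s)+c_N(s+1)=c(s)$,
$$\phi_N-\phi_{N-1}=\sum_{S\subseteq\{z_1,\dots,z_m\}}c(|S|)\,[v(S\cup\{z_N\})-v(S\cup\{z_{N-1}\})].$$
If $|S|\ge K$, neither point becomes a neighbor and the term vanishes. The other terms give
$$\phi_N-\phi_{N-1}=t^dP(w_{N-1})-P(w_N).$$
A comparison at $t=u^{1/d}$ therefore decides $u>F(w)$. Evaluations at $t=0$ and $t=1$ give $P(w_N)$ and $P(w_{N-1})$, and hence $F(w)$. ∎

### C.2 Proof of Proposition 1

*Step 1: a test that vanishes on the graph.* The algorithm has finitely many paths. So the inputs $(w,F(w))$ follow one common path for all $w$ in a set $E\subseteq U$ of positive measure. Choose $w^0\in E$ such that every neighborhood of $w^0$ meets $E$ in positive measure. Each result on the path is analytic near $(w^0,F(w^0))$.

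Suppose that every test with outcome zero on this path vanished identically near that point. Then a whole neighborhood would follow the path and receive the same answer, which is wrong on one side of the graph. Hence some test $G$ with outcome zero does not vanish identically.

The analytic function $G(w,F(w))$ vanishes on $E$ near $w^0$, and so it vanishes identically there. Our program consists of the steps of the path that compute $G$.

*Step 2: continuation.* Use the coordinates $w$ and $s=u-F(w)$ on $\Omega\times\mathbb C$. By induction over the steps, we construct:

- a connected complex manifold $\mathcal M$ with a base point $x_0$;
- a local biholomorphism $\pi:\mathcal M\to\Omega$ with dense image and $\pi(x_0)=w^0$;
- for each $x\in\mathcal M$, a run of the steps so far on holomorphic germs at $(\pi(x),0)$.

At $x_0$ the run is the original one. For $x'$ near $x$, the germs at $x'$ come from the same holomorphic functions as those at $x$.

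We start with $\mathcal M=\Omega$. Additions, subtractions and multiplications require no change. Now let a gate $\psi$ with exceptional set $\Sigma$ be applied to an earlier result $h$. Let $h_0(x)$ be the value of the germ $h$ at $(\pi(x),0)$. Then $h_0$ is holomorphic on $\mathcal M$, and $h_0(x_0)\notin\Sigma$. Since $\Sigma$ is closed and discrete, $h_0^{-1}(\Sigma)$ is a proper closed analytic subset of $\mathcal M$. Its complement is therefore connected and dense.

Replace $\mathcal M$ by the universal cover of this complement, and lift the base point and the earlier germs. The image in $\Omega$ remains dense. For $x\in\mathcal M$, continue $\psi$ along the image under $h_0$ of a path from $x_0$ to $x$. By the monodromy theorem, the resulting branch $\psi_x$ depends only on $x$. The germs $\psi_x\circ h$ complete the induction.

*Step 3: the order of vanishing.* The final germ has an expansion $G=\sum_jg_j(x)s^j$, with each $g_j$ holomorphic on $\mathcal M$. By Step 1 and the identity theorem, $g_0\equiv0$, while some $g_j\not\equiv0$. Let $\mu\ge1$ be the least such $j$, and put $\Omega'=\pi(\{g_\mu\ne0\})$. This set is open and dense.

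Over each $w^*\in\Omega'$ there is a run in which $G$ is $s^\mu$ times a nonvanishing holomorphic function. Taking a local $\mu$-th root of that function gives $G=\Psi^\mu$, where $\Psi$ vanishes on the graph of $F$ and $\partial_u\Psi\ne0$. The implicit function theorem solves $\Psi(w,u)=\theta$ by a holomorphic function $u=f(w,\theta)$. On this level set, $\partial_uG=\mu\theta^{\mu-1}\partial_u\Psi$. This proves (3). ∎

### C.3 Proof of Theorem 2

We use two standard facts (Bürgisser et al., 1997; Bürgisser, 2004). A bound on border complexity passes to coefficientwise limits. Also, the homogeneous parts of degree at most $k$ of a polynomial can be computed together at $O(k^2)$ times its cost, for border complexity as well.

**Lemma C.1 (Taylor polynomials).** *Under the hypothesis of Proposition 1, for every $w^*\in\Omega$ and $k\ge1$, the Taylor polynomial of degree $k$ of $\zeta\mapsto F(w^*+\zeta)$ has border complexity $O(k^4(T+N))$.*

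*Proof.* First let $w^*\in\Omega'$, and fix a small $\theta\ne0$. Write $f=f(w^*+\zeta,\theta)$, $u_0=f(w^*,\theta)$ and $\eta=\partial_uG(w^*,u_0)\ne0$. Define germs at $\zeta=0$ by
$$u_{j+1}=u_j-\bigl(G(w^*+\zeta,u_j)-\theta^\mu\bigr)/\eta.$$
By (3), the expression in parentheses is $u_j-f$ times a germ whose value at $\zeta=0$ is $\eta$. So $u_{j+1}-f$ is $u_j-f$ times a germ that vanishes at $0$. By induction, $u_k$ agrees with $f$ through degree $k$.

Computing $u_k$ takes $O(kT+N)$ steps. Replace each gate by its Taylor polynomial of degree $k$, centered at the value of its argument at $\zeta=0$. This costs $O(k)$ operations per gate and changes no term of degree at most $k$. Extracting the homogeneous parts gives the Taylor polynomial of $f$ in $O(k^4(T+N))$ operations.

Letting $\theta\to0$ proves the claim on $\Omega'$. It extends to $\Omega$, because the Taylor coefficients of $F$ are continuous in $w^*$. ∎

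**Lemma C.2 (The permanent at a pole).** *Let $Z$ be an $n\times n$ matrix with at most $q$ variables per row and zeros elsewhere. Let $k\ge2$ divide $n$, and put $M=\min\{\binom n{n/k},q^{n/k}\}$. If $N\ge kM+2$ and $k<K\le N$, then*
$$\underline L(\mathrm{per}\,Z)=O\bigl(k^8(T(N,K)+N)+n^2N\bigr).$$

*Proof.* Write $T=T(N,K)$. By Lemma 3, we may apply Lemma C.1.

*The weights.* Split the rows into $k$ blocks of equal size. An *item* is a pair $(i,J)$ of a block $i$ and a set $J$ of $n/k$ columns to which its rows can be matched through variables of $Z$. There are at most $kM\le m$ items. Assign them to distinct points $z_j$ with $j\le m$, and put
$$g_j=N^{n+i}+\sum_{l\in J}N^l,\qquad B=\sum_{l=1}^{n+k}N^l.$$
For the unassigned points put $g_j=B+1$. Write $g(S)$ and $\zeta(S)$ for the sums of $g_j$ and $\zeta_j$ over $S$.

Since $m<N$, adding the numbers of items produces no carry in base $N$. Hence $g(S)=B$ exactly when $S$ consists of one item per block and their column sets partition the columns. Call these sets *solutions*. Each has $k\le K-1$ points, so each occurs in (2).

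*The limit.* For $0<\varepsilon<1$, substitute
$$w_j=g_j+\varepsilon\zeta_j\ \ (j\le m),\qquad w_{N-1}=0,\qquad w_N=\varepsilon-B.$$
For $\zeta$ near $0$, this point lies in $\Omega$ and $P(w_{N-1})=c(0)$. Therefore
$$c(0)\Bigl(\frac{\varepsilon}{\varepsilon-B}\Bigr)^dF(w)=\sum_Sc(|S|)\Bigl(\frac{\varepsilon}{g(S)-B+\varepsilon(1+\zeta(S))}\Bigr)^d.$$
As $\varepsilon\to0$, the right side tends to
$$c(k)\sum_{S\text{ solution}}(1+\zeta(S))^{-d},$$
uniformly on a small polydisc around $\zeta=0$. The Taylor coefficients converge as well. Put $p_j=\sum_{S\text{ solution}}\zeta(S)^j$. Lemma C.1 and passage to the limit show that $\sum_{j\le k}\binom{-d}{j}p_j$ has border complexity $O(k^4(T+N))$.

*From sums to products.* Each $p_j$ is homogeneous of degree $j$, and $\binom{-d}j\ne0$. Rescaling the homogeneous parts gives $\sum_{j\le k}p_j/j!$, which agrees through degree $k$ with $\sum_{S\text{ solution}}e^{\zeta(S)}$. Substitute for each $\zeta_j$ the Taylor polynomial of degree $k$ of $\log(1+\xi_j)$. The result agrees through degree $k$ with $\sum_{S\text{ solution}}\prod_{z_j\in S}(1+\xi_j)$. Its part of degree $k$ is
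$$\sum_{S\text{ solution}}\ \prod_{z_j\in S}\xi_j.\tag{4}$$
We have extracted homogeneous parts twice, so (4) has border complexity $O(k^8(T+N))$.

*The permanent.* For the item $(i,J)$, set $\xi_j$ to the permanent of the submatrix with the rows of block $i$ and the columns $J$. By Laplace expansion, (4) becomes $\mathrm{per}\,Z$. These subpermanents are computed row by row within each block. After $r\le n/k\le n/2$ rows, at most $\min\{\binom nr,q^r\}\le M$ column sets have a nonzero subpermanent, and each costs $O(n)$ operations. The total is $O(n^2M)=O(n^2N)$. ∎

*Proof of Theorem 2.* Part 1 is Lemma C.2 with $k=q=n$, so that $M=n$.

For part 2, take $k=K-1$ and note that $M\le(ek)^{n/k}$. Let $n$ be the largest multiple of $k$ with $k(ek)^{n/k}+2\le N$. Then $n=k\log N/\log(ek)-O_k(1)$, and the assumed lower bound is $N^{\Omega(k/\log k)}$. For large $k$ this dominates the terms $k^8N$ and $n^2N$.

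For part 3, use $M\le3^{n/k}$ in the same argument, which gives $n=k\log_3N-O_k(1)$. For $K=N$, take $k=n=\lfloor(N-2)/3\rfloor$. ∎

### C.4 Proof of Theorem 3

By Lemma 3, Proposition 1 applies with an algebraic program of $O(T)$ steps. Write $w'=(w_1,\dots,w_m)$, and let $\nabla$ be the gradient in $w'$. Put $k=\min(K-1,m)$, which is at least $2$ for large $N$.

*Step 1: many cells.* Let $r_j$ be the number of open cells into which the hyperplanes $1+A(S)=0$ cut $\mathbb R^j$, for nonempty $S\subseteq\{z_1,\dots,z_j\}$ with $|S|\le k$. In each cell of $\mathbb R^{j-1}$, choose a point whose subset sums are distinct. The line above it meets the hyperplanes with $z_j\in S$ in $\sum_{s<k}\binom{j-1}s$ distinct points. Hence
$$r_j\ge r_{j-1}\sum_{s<k}\binom{j-1}s.$$
Take $s=\lceil k/4\rceil\le k/2$. For $m\ge12$ and $j-1\ge m/2$, we have $\binom{j-1}s\ge(m/2s)^s$ and $m/2s\ge\max\{m/k,\,3/2\}$. So $r=r_m$ satisfies
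$$\log r=\Omega\bigl(NK\log(2N/K)\bigr).\tag{5}$$

*Step 2: a critical point in each cell.* Let
$$h(w')=\frac1{c(0)}\sum_S\frac{c(|S|)}{(1+A(S))^2}.$$
For $\lambda\in\mathbb R^m$, the function $h(w')+\|w'\|^2/2-\lambda\cdot w'$ has a positive definite Hessian on each cell. It tends to $+\infty$ at the boundary of the cell and at infinity. So every cell contains a solution of $\nabla h+w'=\lambda$ with invertible Jacobian.

Choose $\lambda$ so that no solution lies on a hyperplane $A(S)=0$ with $S\ne\emptyset$. This is possible because the images of these hyperplanes under $\nabla h+w'$ have measure zero. The $r$ points $(w',0,1)$ then lie in $\Omega$.

*Step 3: moving to the level sets.* Put $H_0=F$ if $d=2$, and $H_0=-\partial_{w_N}(F/w_N)$ if $d=1$. In both cases (2) gives $H_0(w',0,1)=h(w')$. The map
$$w\mapsto(\nabla H_0(w)+w',\ w_{N-1},\ w_N)$$
sends our $r$ points to $(\lambda,0,1)$ and is locally biholomorphic at each. Since $\Omega'$ is open and dense, some nearby point $(\lambda^*,a,b)\in\mathbb C^N$ has $r$ distinct preimages in $\Omega'$, all with invertible Jacobian.

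Near each preimage, let $H_\theta$ be defined like $H_0$, with the function $f(\cdot,\theta)$ of Proposition 1 in place of $F$. It is holomorphic in $(w,\theta)$. Fix $w_{N-1}=a$, $w_N=b$ and one sufficiently small $\theta\ne0$. By the implicit function theorem,
$$\nabla H_\theta+w'=\lambda^*\tag{6}$$
has an isolated solution near each of the $r$ preimages, and these solutions are distinct.

*Step 4: few solutions.* Define $H(w,u)=u$ if $d=2$, and
$$H(w,u)=\frac u{w_N^2}+\frac{\partial_{w_N}G}{w_N\,\partial_uG}$$
if $d=1$. Implicit differentiation of (3) gives $H(w,f(w,\theta))=H_\theta(w)$. It also turns the solutions of (6) into $r$ isolated solutions $(w',u)$ of
$$G=\theta^\mu,\qquad \nabla H-\frac{\partial_uH}{\partial_uG}\,\nabla G+w'=\lambda^*.\tag{7}$$

All first partial derivatives of the result of a program cost a constant factor more than the program (Baur and Strassen, 1983). This remains true with square roots, since the derivative of $y=\sqrt x$ is $1/(2y)$. So one algebraic program with $O(T+N)$ steps computes the left sides of (7). Only the branches of its square roots differ among the $r$ solutions.

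Introduce an unknown for each step, with a linear equation or an equation $y=y'y''$, $yy'=1$ or $y^2=y'$. At our solutions, the arguments of all gates are nonzero. Hence these equations locally determine the new unknowns as holomorphic functions of $(w',u)$.

Together with (7), they form a system of $O(T+N)$ equations of degree at most two, with at least $r$ isolated complex solutions. Bézout's inequality bounds the number of isolated solutions by the product of the degrees, so $r\le2^{O(T+N)}$. Since $K\log(2N/K)\to\infty$ uniformly for $3\le K\le N$, the theorem follows from (5). ∎

### C.5 Proof of Theorem 4

*The program.* Let $N=kn+1$, and identify $z_2,\dots,z_N$ with the entries of the $k$ lists. Give the points of the first list the target $1$ and all other points the target $0$. Some path of the algorithm is followed by a set of weights of positive measure. Its steps form a program of length $T=O(n^\gamma)$ that computes $\phi_1$ as a rational function of $w$.

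Write each nonzero result and constant as a quotient of integer polynomials with degrees and coefficient lengths at most $\Delta=n^{O(1)}$. Only $O(T\Delta)$ primes make one of these polynomials vanish identically. For large $\kappa$, we can therefore choose a prime $p\in[n^\kappa,2n^\kappa]$ outside this set, with $p>N$. Modulo $p$, the program is a valid computation of $\phi_1$ in $\mathbb F_p(w)$.

*The circuit.* Run the program modulo $p$ on $w\in\mathbb F_p^N$, and accept if it ever divides by zero. This takes a Boolean circuit of size $\tilde O(T)$.

*Random inputs.* If none of the numerators and denominators above vanishes at $w$, there is no division by zero. By the Schwartz–Zippel lemma, a uniformly random $w$ is accepted with probability $O(T\Delta/p)$, which is at most $1/n$ for large $\kappa$. By averaging, we can fix $w_1$ and keep this bound.

*Inputs with a solution.* Let $C$ contain one point from each list, and suppose that $A(C)$ vanishes at $w$. By Lemma 1, $\phi_1$ is a linear combination of the functions $(R(C')/A(C'))^d$, whose coefficients have denominators prime to $p$. The coefficient for $C$ is $c_{e(C)}(k)$. It is nonzero modulo $p$, because $k<e(C)\le N<p$.

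The numerator $R(C)$ is a single variable, so $A(C)$ does not divide it. Different sets $C'$ have nonproportional linear forms $A(C')$, so no other term cancels this pole. Hence $A(C)$ divides the denominator in every representation of $\phi_1$ as a quotient of polynomials over $\mathbb F_p$.

If the run at $w$ never divided by zero, induction over the steps would give a representation whose denominator is nonzero at $w$. This is impossible, so the circuit accepts. ∎
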